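# A Short Proof that Acyclic CP-nets Are Learnable with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koriche and Zanuttini proved that an acyclic conditional preference network (*CP-net*) with $r$ rules and $e$ edges over $n$ Boolean variables can be identified in polynomial time, using at most $r+e+1$ equivalence queries and $e\lceil\log n\rceil$ membership queries over swaps. We give a shorter, self-contained proof with the same bounds. Our learner adds exactly one rule or exactly one edge per counterexample, and the bounds follow from the pigeonhole principle. The proof needs no canonical form, no subsumption order on networks and no suffix fixing rule. Uniqueness of the smallest representation, a preliminary step in the original argument, becomes a corollary. We also shorten the proof that equivalence queries alone are insufficient, and extend it to learners whose hypotheses may be incomplete.

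*Key words:* preference elicitation, CP-net, exact learning, attribute efficiency

## 1. Introduction

Preferences over objects with many attributes can seldom be listed explicitly. A CP-net [6] describes them locally: each attribute has a set of parents, and a table says which of its values is better once the parents are fixed. To elicit such a network from a user, a learner must discover both the graph and the tables, ideally without spending a question on every irrelevant attribute.

Koriche and Zanuttini [10, 11] studied this problem in Angluin's model of exact learning [2], using examples that compare two objects differing in one attribute. Their main theorem [11, Theorem 2] says that acyclic CP-nets can be learned with a number of equivalence and membership queries that is linear in the size of the target and logarithmic in the number of attributes. A companion result [11, Theorem 1 and Corollary 1] shows that complete acyclic CP-nets cannot be learned efficiently without membership queries.

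Their proof of the main theorem first constructs a canonical representation of the target. It then checks, for three kinds of update, that this representation continues to subsume the hypothesis. In one of these updates, the learner inserts a rule that contradicts an existing rule and then repairs the table.

Our starting point is that a counterexample need not be corrected when it is received. It is enough that it reveals one new rule or one new edge. The learner therefore looks up the table entry to which the counterexample belongs. If the entry is *empty*, it fills the entry. If the entry is *occupied*, it finds a missing parent and discards the counterexample. No contradiction ever arises. Moreover, the stored examples occupy different entries of the hypothesis, hence different entries of any representation of the target, and this bounds their number.

Sections 2 and 3 give the definitions. Section 4 proves both results, and the main theorem uses only Lemma 1 and Section 4.2. Section 5 compares the argument with earlier work.

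## 2. Conditional Preference Networks

Let $X_n=\{x_1,\dots,x_n\}$ be a set of Boolean variables. The *literals* of a variable $x$ are $x$ and $\overline x$, and $\overline p$ is the opposite of the literal $p$. An *outcome* $o$ assigns a value to every variable. We write $o[p]$ for the outcome obtained from $o$ by making $p$ true, and $o(Y)$ for the restriction of $o$ to $Y\subseteq X_n$. A *swap* is a pair $(o[p],o[\overline p])$. Logarithms are in base 2.

### 2.1. Syntax of CP-nets

A *CP-net* $N$ gives each variable $x$ a set of *parents* $par_N(x)\subseteq X_n\setminus\{x\}$ and a *table*. For each assignment $t$ to $par_N(x)$, the table contains at most one *rule* $t:p\succ\overline p$, where $p$ is a literal of $x$.

The graph of $N$ has an edge to each variable from each of its parents, and $N$ is *acyclic* if this graph is. If $N$ has $r$ rules and $e$ edges, its *size* is $|N|=r+e$. Isolated variables with empty tables are *irrelevant*. (In [11] they are omitted from the graph, which changes neither size nor semantics.) The network is *complete* if every other variable has a rule for each assignment to its parents.

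We write table lookup as

$$
N(x,o)=\begin{cases}p&\text{if the table of $x$ contains the rule } o(par_N(x)):p\succ\overline p,\\ \bot&\text{if it has no rule for } o(par_N(x)).\end{cases}
$$

By definition, $N(x,o)$ depends only on the values that $o$ gives to the parents of $x$.

### 2.2. Semantics of CP-nets

When $N(x,o)=p$, the step from $o[\overline p]$ to $o[p]$ is an *improving flip* of $x$. We write $o\succ_N o'$ if a nonempty sequence of improving flips leads from $o'$ to $o$. In this case $N$ *accepts* the pair $(o,o')$, and otherwise it *rejects* the pair. The network $N$ *represents* the relation $\succ_N$.

This relation is the transitive closure of the swaps it contains. So two networks that represent different relations disagree on some swap.

## 3. Exact Learning with Queries

The learner knows $n$ and a class of CP-nets. It must identify a *target* relation $\succ$ represented by some network of the class. The *description size* of $\succ$ is the least size of such a network. Two kinds of query over swaps are available.

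- A *membership query* $\mathrm{MQ}(o,o')$, where $(o,o')$ is a swap, returns `Yes` if $o\succ o'$ and `No` otherwise.
- An *equivalence query* $\mathrm{EQ}(H)$, where $H$ is a network of the class, returns `Yes` if $H$ represents $\succ$. Otherwise it returns an arbitrary swap on which $\succ_H$ and $\succ$ disagree, called a *counterexample*.

**Definition 1 (learnability).** A class is *learnable* if some algorithm outputs a representation in the class of every target, in time polynomial in $n$ and the description size $s$. It is *attribute-efficiently* learnable if, in addition, the number of queries is polynomial in $s$ and $\log n$.

The negative result of [11] is stated using the following notion of Angluin [3].

**Definition 2 (approximate fingerprints).** A class has *approximate fingerprints* over swaps if, for every polynomial $\pi$ and all large $n$, there is a set $\Gamma$ of at least two targets with the following property. For each network $H$ of the class with $|H|\le\pi(n)$, there is a swap on which $H$ agrees with less than a fraction $1/\pi(n)$ of $\Gamma$.

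## 4. Learning Acyclic CP-nets with Queries

The only fact we need about dominance is that a swap is decided by one table lookup. This is Lemma 1 of [11], and it has a direct proof.

**Lemma 1.** Let $N$ be an acyclic CP-net, $o$ an outcome and $p$ a literal of $x$. Then $o[p]\succ_N o[\overline p]$ if and only if $N(x,o)=p$.

*Proof.* If $N(x,o)=p$, one flip suffices. Conversely, take an improving sequence from $o[\overline p]$ to $o[p]$. By acyclicity, some flipped variable $y$ has no flipped parent. Then $N(y,\cdot)$ is constant along the sequence, so all flips of $y$ go in the same direction. Hence $y$ is flipped exactly once, and the endpoints differ on $y$. It follows that $y=x$ and that the constant value is $p$. □

### 4.1. Equivalence Queries Alone

We use the same targets as [11]. Let $n\ge2$ and $k=\lfloor\log n\rfloor$, fix a variable $x$, and put $Y=X_n\setminus\{x\}$. For each $K\subseteq Y$ with $|K|=k$, define a network $N_K$ as follows. Each $y\in K$ has no parent and has the rule $y\succ\overline y$. The variable $x$ has parent set $K$, and its table prefers $x$ when all parents are true and $\overline x$ otherwise. All remaining variables are irrelevant. Thus $N_K$ is complete and acyclic, with size $2^k+2k\le3n$.

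For $A\subseteq Y$, let $o_A$ be the outcome whose true variables are exactly those of $A$, and let $\sigma_A=(o_A[\overline x],o_A[x])$. By Lemma 1,

$$N_K\text{ rejects }\sigma_A\iff K\subseteq A.$$

In particular, these networks represent $M=\binom{n-1}{k}$ distinct targets. Since $M\ge((n-1)/k)^k$, this number grows faster than any polynomial in $n$.

**Lemma 2.** For every acyclic CP-net $H$ with $r$ rules, there is a swap on which $H$ agrees with at most $r$ of the networks $N_K$.

*Proof.* If $H$ accepts $\sigma_Y$, take this swap, which every $N_K$ rejects. Otherwise, choose an inclusion-minimal set $A$ such that $H$ rejects $\sigma_A$, that is, by Lemma 1, such that $H(x,o_A)\ne\overline x$.

Every member of $A$ is a parent of $x$ in $H$, since removing a non-parent would not change $H(x,o_A)$. The swaps $\sigma_B$ with $B\subsetneq A$ are therefore accepted through pairwise distinct rules, so $2^{|A|}-1\le r$. Now $N_K$ agrees with $H$ on $\sigma_A$ only if $K$ is one of the $2^{|A|}-1$ nonempty subsets of $A$. □

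**Theorem 1.** The class of complete acyclic CP-nets and the class of all acyclic CP-nets both have approximate fingerprints over swaps. Neither is learnable from equivalence queries over swaps alone.

*Proof.* The first claim follows from Lemma 2, because $\pi(n)/M<1/\pi(n)$ for large $n$.

For the second, suppose that a learner identifies every $N_K$ within $T(n)$ steps, where $T$ is a polynomial. Run it for at most $T(n)$ steps, answering each query with the swap from Lemma 2. Its hypotheses contain at most $T(n)$ rules in total, so the entire run is valid for at least $M-T(n)$ targets. For large $n$ there are at least two of these, and the learner cannot have output a representation of both. □

### 4.2. Equivalence and Membership Queries

For each variable $x$, Algorithm 1 keeps a set $P_x$ of variables and a set $S_x$ of pairs $(w,p)$, where $w$ is an outcome and $p$ is a literal of $x$. The hypothesis $H$ is always read off from these sets: the variable $x$ has parent set $P_x$ and table

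$$\{\,w(P_x):p\succ\overline p\ \mid\ (w,p)\in S_x\,\}.$$

**Algorithm 1: Learning acyclic CP-nets**

> Set $P_x\leftarrow\varnothing$ and $S_x\leftarrow\varnothing$ for every variable $x$.
>
> While $\mathrm{EQ}(H)$ returns a swap $(o[q],o[\overline q])$, let $x$ be the variable of $q$ and do one of the following:
>
> - **Fill.** If no $(w,p)\in S_x$ has $w(P_x)=o(P_x)$, add $(o,q)$ to $S_x$.
> - **Split.** Otherwise, take such a pair $(w,p)$ and add $\mathrm{Bisect}(p,w,o)$ to $P_x$.
>
> Return $H$.

**Procedure** $\mathrm{Bisect}(p,u,v)$

> While $u$ and $v$ differ on $d\ge2$ variables:
>
> - obtain $z$ from $v$ by changing $\lfloor d/2\rfloor$ of these variables;
> - if $\mathrm{MQ}(z[p],z[\overline p])$ is `Yes`, set $u\leftarrow z$, and otherwise set $v\leftarrow z$.
>
> Return the variable on which $u$ and $v$ differ.

**Example 1.** Let $n=3$, write outcomes as bit strings, and let the target consist of the rules $x_1:x_3\succ\overline x_3$ and $\overline x_1:\overline x_3\succ x_3$. The counterexample $(111,110)$ causes a Fill, giving the unconditional rule $x_3\succ\overline x_3$. The counterexample $(000,001)$ then falls into an occupied entry. A Split finds the parent $x_1$, and the rule becomes $x_1:x_3\succ\overline x_3$. If $(000,001)$ is returned again, its entry is now empty, and a Fill completes the network.

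For the analysis, let $N$ be *any* acyclic CP-net representing the target, with $r$ rules and $e$ edges.

**Lemma 3.** At every equivalence query, the following hold for each variable $x$:

(a) $P_x\subseteq par_N(x)$;

(b) the pairs $(w,p)\in S_x$ satisfy $N(x,w)=p$ and have pairwise distinct restrictions $w(P_x)$.

Moreover, each Fill adds a new pair, and each Split adds a new parent using at most $\lceil\log n\rceil$ membership queries.

*Proof.* Both properties hold initially. Suppose they hold at some query. Then $H$ is a CP-net by (b), and it is acyclic by (a). If the query returns $(o[q],o[\overline q])$, Lemma 1 shows that exactly one of $H(x,o)$ and $N(x,o)$ equals $q$. In particular, these two values differ.

*Fill.* Here $H(x,o)=\bot$, so $N(x,o)=q$. The restriction $o(P_x)$ is new, so (b) is preserved, and (a) is unaffected.

*Split.* Here $H(x,o)=p$, so $N(x,o)\ne p$, whereas $N(x,w)=p$ by (b). By Lemma 1, Bisect maintains $N(x,u)=p\ne N(x,v)$. Each query shrinks the set of $d$ differing variables to a nonempty subset of at most $\lceil d/2\rceil$. So after at most $\lceil\log n\rceil$ queries a single variable $y$ remains. Changing $y$ alone changes $N(x,\cdot)$, hence $y\in par_N(x)$. Also $y\notin P_x$, because $w$ and $o$ differ on $y$ and agree on $P_x$. Finally, outcomes that differ on $P_x$ still differ on $P_x\cup\{y\}$, so (b) is preserved. □

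The main theorem now follows by counting.

**Theorem 2** (Koriche and Zanuttini)**.** Acyclic CP-nets, complete or not, are attribute-efficiently learnable from equivalence and membership queries over swaps. If $N$ is any acyclic representation of the target (in particular, a minimal one) and $N$ has $e$ edges, then Algorithm 1 identifies the target in time polynomial in $n$ and $|N|$, with at most $|N|+1$ equivalence queries and $e\lceil\log n\rceil$ membership queries.

*Proof.* By Lemma 3, every hypothesis is an acyclic CP-net, and there are at most $e$ Splits. Each $(w,p)\in S_x$ determines a rule $w(par_N(x)):p\succ\overline p$ of $N$. These rules are distinct, since the outcomes $w$ already differ on the subset $P_x$ of $par_N(x)$. So there are at most $r$ Fills.

The learner thus receives `Yes` after at most $r+e=|N|$ counterexamples. Only Splits use membership queries, for a total of at most $e\lceil\log n\rceil$. Each iteration writes a hypothesis of size at most $|N|$, scans at most $r$ stored outcomes and performs at most one bisection, so the running time is polynomial. □

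The canonical form established in [11, Lemma 2] has played no role, and the algorithm in fact constructs it.

**Corollary 1.** Every target has a unique acyclic representation of minimum size, and Algorithm 1 returns it.

*Proof.* Fix a run with output $H$, and let $N$ be any acyclic representation of minimum size. The edges of $H$ are edges of $N$, and the preceding proof maps the rules of $H$ injectively to those of $N$. Since $|H|\ge|N|$, the graphs coincide and the map is onto. With equal parent sets, the map sends each rule to itself. Hence $N=H$. □

## 5. Discussion

The two terms of the size $r+e$ correspond exactly to the two actions of the learner. By Corollary 1, every run performs one Fill per rule and one Split per edge of the smallest representation. The algorithm of [11] sometimes gains a rule and an edge from the same counterexample, so it can finish sooner on particular runs. The stated bound does not use this saving, and giving it up removes the need to repair contradictory tables.

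### 5.1. Related Work

The closest work is that of Koriche and Zanuttini [10, 11], and we know of no earlier proof of Theorem 2 by a different argument. Several ingredients above are theirs: storing an outcome with each rule, finding parents by binary search, considering a flipped variable with no flipped parent, and the family $N_K$. The proofs differ as follows.

| Step | In [11] | Here |
|---|---|---|
| Deciding swaps | Suffix fixing rule of [6], then elimination of ascendants | One extremal choice among all flipped variables |
| Reference network | A canonical representation, constructed first | Any representation |
| Updates | Negative, positive, and positive with a conflicting rule | Empty entry or occupied entry |
| Bound on the hypothesis | Subsumption, verified through each update | Pigeonhole principle |
| Negative result | Estimate of a ratio of binomial coefficients, for complete hypotheses | Count of the subsets of one set, for all acyclic hypotheses |

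Using membership queries to isolate a relevant variable is a standard technique of attribute-efficient learning; see Blum, Hellerstein and Littlestone [5]. Keeping witnesses that every representation must distinguish, and deducing both termination and minimality from them, is familiar from Angluin's algorithm for automata [1]. The adversary in Theorem 1 is the one underlying her fingerprint method [3]. Guijarro, Lavín and Raghavan [9] proved a related negative result for Boolean functions with logarithmically many relevant variables.

Chevaleyre *et al.* [7] treat both passive and active learning of CP-nets. Later work mostly changes the model. Guerin, Allen and Goldsmith [8] give an online heuristic, and Labernia *et al.* [12] allow contradictory preferences. Alanazi, Mouhoub and Zilles [4] give algorithms that use membership queries alone and are not attribute-efficient. They also correct the VC-dimension lower bound of [11] for large in-degree.

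### 5.2. Extensions and Open Problems

We have treated the two results of [11] on acyclic networks over swaps. Its separate results on tree-structured networks with arbitrary examples and on the VC-dimension are neither used nor reproved here.

*Cyclicity.* Our proof uses two properties of acyclic graphs: they satisfy Lemma 1, and their subgraphs are acyclic. For cyclic networks, a swap may be accepted through a long improving sequence, so a counterexample need not reveal a rule or an edge. The question of their learnability, raised in [11], is beyond the present argument.
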